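\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Local synchronization of strongly coupled limit cycles:\\
symmetric coupling can require rank $n-1$,\\
while rank one generically suffices without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many variables must take part in a linear diffusive coupling
for identical oscillators with an exponentially stable limit cycle in
$\R^n$, $n\ge3$, to synchronize locally at all sufficiently large coupling
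strengths. For the symmetric positive semidefinite matrices of Medvedev's
synchronization theorem, the answer in the worst case is exactly $n-1$.
We construct an open set of oscillators that satisfy his hypothesis on the
local dynamics and are destabilized at strong coupling by every such
matrix of rank between $1$ and $n-2$. Without symmetry the answer changes:
for a $C^1$-open and $C^\infty$-dense set of smooth oscillators, some
constant coupling matrix of rank one synchronizes the network. This matrix
is a projector, in general oblique, and its norm cannot be bounded
independently of the oscillator.
\end{abstract}

\section{Introduction}

Oscillators in a network usually exchange only a part of their state.
Neurons joined by gap junctions share voltage but not gating variables, and
two circuits may be connected by a single wire. It is therefore natural to
ask how small the shared part can be if the network is to synchronize. For
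linear coupling, its size is the rank of the matrix $L$ that selects the
interacting variables.

Full and partial coupling were distinguished by Hale \cite{Hale}. Pecora
and Carroll introduced conditional Lyapunov exponents \cite{PC90} and the
master stability function \cite{PC98}, which test a given $L$. Strong
partial coupling is known to destroy synchrony in particular models
\cite{HPC}. In the other direction, Peng, Ding, Ding, and Yang \cite{PDDY}
found numerically that a well chosen scalar signal can synchronize even
hyperchaotic systems, and Grassi and Mascolo \cite{GM} designed scalar
signals for a special class of equations by means of nonlinear observers.
When the synchronous state is a stable equilibrium, Duan, Chen, and Huang
\cite{DCH} showed that a suitable matrix of rank one works for all large
coupling strengths.

For general limit cycles, Medvedev \cite{Med} proved that strong coupling
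through a symmetric positive semidefinite $L$ yields synchrony under two
integral conditions. The first expresses transverse contraction of the
cycle. The second is needed only for partial coupling, and it expresses
contraction on $\ker L$. The oscillators in his examples are planar, and
rank one suffices for them. More recently, Pandey, Sen, and Kar \cite{PSK}
obtained volume contraction under partial coupling and left dimensions
above two for future work. These results do not say what rank is needed in
$\R^n$.

This paper gives two answers. Within Medvedev's class of couplings, rank
$n-1$ always suffices, and we show that it can be necessary, even for a
cycle that contracts transversally at every point
(Theorem~\ref{thm.lower}). For such a cycle, no improvement of his second
condition can admit a kernel of dimension two. If $L$ is not required to be
symmetric, however, rank one suffices for an open and dense set of
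oscillators in every dimension (Theorem~\ref{thm.one} and
Corollary~\ref{cor}).

Both proofs work with the variational equation compressed to $\ker L$. For
the lower bound, we build oscillations of the Jacobian that rotate $\R^n$
but have almost no effect on the compressions. The use of iterated brackets
to steer members of a family differently comes from ensemble control
\cite{LK}. For rank one, we let the range of $L$ approach its kernel. The
compressed equation then becomes singularly perturbed, and we tune one of
its turning points to a resonance of the kind found by Ackerberg and
O'Malley \cite{AO}. The resonance amplifies small perturbations so strongly
that we can give all multipliers the same modulus. Perturbing the
derivative along a periodic orbit, and doing so to equalize the moduli, are
ideas from $C^1$ dynamics \cite{Franks,BGV}. Here the period is fixed and
the perturbations are small in any prescribed $C^r$ norm.

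Section~\ref{sec.main} contains the setting and the statements, and
Section~\ref{sec.disc} relates them to simple examples. The two theorems
are proved in Sections~\ref{sec.lower} and \ref{sec.one}.

\section{Assumptions and the main results}\label{sec.main}

\subsection{The local dynamics}

Each oscillator is governed by
\begin{equation}\label{local}
\dot x=f(x),\qquad f\in C^\infty(\R^n,\R^n).
\end{equation}
Let $u$ be a nonconstant periodic solution with least period $T$, and put
\[
J(t)=Df(u(t)),\qquad v(t)=\dot u(t)/|\dot u(t)|.
\]
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
$e_i$ for the coordinate vectors. The $C^r$ norms of vector fields are
taken on a fixed closed ball whose interior contains the orbit. The cycle
is exponentially stable if its $n-1$ nontrivial Floquet multipliers lie
inside the unit circle. Medvedev's hypothesis on the local dynamics is
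\begin{equation}\label{M1}
\int_0^T\mu_1(t)\,dt<0,\qquad
\mu_1(t)=\max\{z^\top J(t)z:\ |z|=1,\ z\perp v(t)\}.
\end{equation}
It implies exponential stability \cite[\S2.1]{Med}.

The following standard construction lets us work with matrix functions in
place of vector fields.

\begin{lem}\label{lem.realize}
Let $u:\R/T\mathbb Z\to\R^n$ be a smooth embedding, and let $J$ and $E$ be
smooth $T$-periodic matrix functions.
\begin{enumerate}
\item[(a)] If $J\dot u=\ddot u$, then $u$ solves (\ref{local}) for some
smooth $f$ with $Df(u)=J$.
\item[(b)] If $E\dot u=0$, then there is a smooth field $f_E$ with
$f_E(u)=0$, $Df_E(u)=E$, and $\|f_E\|_{C^r}\le C(u,r)\|E\|_{C^r}$ for all $r$.
\end{enumerate}
\end{lem}

\begin{proof}
In a tubular neighborhood of the curve write $x=u(\theta)+z$ with
$z\perp\dot u(\theta)$. Let $\chi$ be a cutoff function supported in this
neighborhood and equal to $1$ near the curve. Take
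$f=\chi\cdot(\dot u(\theta)+J(\theta)z)$ and $f_E=\chi\cdot E(\theta)z$.
The normal derivatives are correct by construction, and the tangential
ones by the hypotheses.
\end{proof}

\subsection{The coupling operator}

As in \cite{Med}, we join $N\ge2$ copies of (\ref{local}) by a separable
operator $g\,\mathbf D\otimes L$:
\begin{equation}\label{coupled}
\dot x^{(i)}=f(x^{(i)})+g\sum_{j=1}^N\mathbf d_{ij}Lx^{(j)},
\qquad i=1,\dots,N.
\end{equation}

\begin{assum}\label{ass.D}
The rows of $\mathbf D=(\mathbf d_{ij})$ sum to zero, the zero eigenvalue
of $\mathbf D$ is algebraically simple, and the other eigenvalues have
negative real parts.
\end{assum}

This covers the dissipative matrices of \cite{Med}, and in particular the
negative Laplacian of any connected graph. The synchronous solution is
$x^{(1)}=\dots=x^{(N)}=u(t)$.

Let $\mathcal L$ be the set of diagonalizable $n\times n$ matrices with
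real nonnegative eigenvalues. Its symmetric members are the positive
semidefinite matrices. For $L\in\mathcal L$, let $P_L$ be the projector
onto $\ker L$ along the range of $L$. It is orthogonal when $L$ is
symmetric.

\begin{df}
A matrix $L\in\mathcal L$ \emph{synchronizes} the cycle if, for every
$\mathbf D$ satisfying Assumption~\ref{ass.D} and all sufficiently large
$g$, the synchronous solution is an exponentially stable limit cycle of
(\ref{coupled}). It \emph{desynchronizes} the cycle if, for every such
$\mathbf D$ and all sufficiently large $g$, this solution has a multiplier
outside the unit circle. The threshold for $g$ may depend on $f$, $L$, and
$\mathbf D$.
\end{df}

Medvedev's condition for partial symmetric coupling can be written as
\begin{equation}\label{M2}
\int_0^T\max\{y^\top J(t)y:\ |y|=1,\ y\in\ker L\}\,dt<0.
\end{equation}
His integrand differs from this one by
$\frac12v^\top Jv=\frac12\frac{d}{dt}\log|\dot u|$, which has mean zero.
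For a sharper test we use the conditional equation
\begin{equation}\label{cond}
\dot\xi=P_LJ(t)\xi,\qquad \xi\in\ker L.
\end{equation}
For singular $L\in\mathcal L$, let $\varrho(f,L)$ be the largest modulus of
the multipliers of (\ref{cond}). The next lemma is the periodic form of a
familiar criterion (cf.\ \cite{PC90,PC98}).

\begin{lem}\label{lem.limit}
Suppose that the cycle is exponentially stable. If $\varrho(f,L)<1$, then
$L$ synchronizes it. If $\varrho(f,L)>1$, then $L$ desynchronizes it.
\end{lem}

\begin{proof}
Bring $\mathbf D$ to triangular form over $\mathbb C$. The variational
equation of (\ref{coupled}) becomes block triangular, with diagonal blocks
$J+g\lambda L$, where $\lambda$ runs through the eigenvalues of
$\mathbf D$. The single block with $\lambda=0$ gives the multipliers of the
local cycle. If $\operatorname{Re}\lambda<0$, then $U(t)=e^{g\lambda Lt}$
is bounded uniformly in $g,t\ge0$, and $U(t)\to P_L$ as $g\to\infty$ for
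each $t>0$. The monodromy matrix of the block is
\[
\sum_{m\ge0}\ \int_{0<t_1<\dots<t_m<T}
U(T-t_m)J(t_m)U(t_m-t_{m-1})\cdots J(t_1)U(t_1)\,dt_1\cdots dt_m .
\]
The $m$th term is at most $C^{m+1}/m!$ in norm. By dominated convergence,
the limit as $g\to\infty$ is the same series with every $U$ replaced by
$P_L$. This limit vanishes on the range of $L$ and equals the monodromy
operator of (\ref{cond}) on $\ker L$. Continuity of the eigenvalues
finishes the proof.
\end{proof}

We can now state the results. Part (a) of the first theorem is elementary.
It is included to show that (b) is optimal.

\begin{thm}\label{thm.lower}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Every exponentially stable cycle in $\R^n$ is synchronized by a
symmetric $L\in\mathcal L$ of rank $n-1$ that satisfies (\ref{M2}).
\item[(b)] There is a field $f$ with a limit cycle such that $\mu_1(t)<0$
for all $t$, and every symmetric $L\in\mathcal L$ with
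$1\le\rank L\le n-2$ desynchronizes it.
\item[(c)] For every $R\ge1$ there is a field $f$ with an exponentially
stable cycle that is desynchronized by every $L\in\mathcal L$ with
$1\le\rank L\le n-2$ and $|P_L|\le R$.
\end{enumerate}
The properties in (b) and (c) persist under $C^1$-small perturbations of
$f$. In particular, $f$ may be taken to be polynomial.
\end{thm}

\begin{thm}\label{thm.one}
Let $n\ge3$, and let $u$ be any nonconstant periodic solution of
(\ref{local}). For every integer $r\ge1$ and every $\varepsilon>0$ there
are a smooth field $\tilde f$, equal to $f$ on the orbit of $u$, and a
projector $L$ of rank one such that
\[
\|\tilde f-f\|_{C^r}<\varepsilon\qquad\text{and}\qquad
\varrho(\tilde f,L)<\varepsilon .
\]
\end{thm}

\begin{cor}\label{cor}
Let $n\ge3$, and let $\mathcal U$ be a $C^1$-open set of smooth fields on
which an exponentially stable cycle depends continuously on the field. The
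fields whose cycle is synchronized by some projector of rank one contain a
subset of $\mathcal U$ that is $C^1$-open and is $C^r$-dense for every $r$.
\end{cor}

\begin{proof}
For fixed $L$, the inequality $\varrho(f,L)<1$ defines a $C^1$-open set.
The union of these sets over the projectors of rank one is dense by
Theorem~\ref{thm.one}. Apply Lemma~\ref{lem.limit}.
\end{proof}

\section{Discussion and examples}\label{sec.disc}

\subsection{The cost of symmetry}

Let $\mathcal U$ be a small neighborhood of the field in
Theorem~\ref{thm.lower}(b). On an open and dense subset of $\mathcal U$,
the least rank of a synchronizing matrix in $\mathcal L$ is $1$, while the
least rank of a symmetric one is $n-1$. By part (a), this is the largest
possible gap. The proof of (a) also works for $n=2$, so no gap occurs for
planar oscillators such as those in \cite{Med}.

A projector of rank one equals $\diag(1,0,\dots,0)$ in a suitable basis.
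Thus a generic stable oscillator can be synchronized through a single
variable after a constant linear change of coordinates. By
Theorem~\ref{thm.lower}(c), this change must be very ill conditioned for
some open sets of oscillators. We do not know whether rank one suffices for
\emph{every} exponentially stable cycle.

\subsection{Constant coefficients}

The model for the lower bound is the traceless matrix
\begin{equation}\label{Q}
Q=\diag(q_1,\dots,q_n)=\diag(1-n,1,\dots,1).
\end{equation}
The range of any projector $P$ of rank at least two contains a vector
$y\ne0$ with first coordinate zero, and then
\begin{equation}\label{PQP}
PQPy=y.
\end{equation}
So all these compressions of $Q$ are unstable. But $Q$ is itself unstable,
and the task in Section~\ref{sec.lower} is to remove this instability from
the uncoupled oscillator while keeping it in the compressions.

For a constant $J$, finding a synchronizing matrix of rank one is a problem
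of pole assignment (cf.\ \cite{DCH}). The Floquet transformation does not
reduce Theorem~\ref{thm.one} to this case, because it makes $L$ depend on
time.

\subsection{Weak coupling}

The obstruction in Theorem~\ref{thm.lower} is specific to large $g$.
Consider an exponentially stable cycle, and let $z(t)$ be the periodic
solution of the adjoint variational equation with $z^\top\dot u=1$. For
small $g$, the multiplier $1$ of the block $J+g\lambda L$ moves to
\[
1+g\lambda\int_0^Tz^\top L\dot u\,dt+O(g^2).
\]
The integrals for $L=e_ie_i^\top$, $i=1,\dots,n$, add up to $T$, so one of
them is positive. Hence weak coupling through one coordinate always
stabilizes the synchronous solution. For the cycle in
Theorem~\ref{thm.lower}(b), this stability is lost as $g$ grows.

\section{The proof of Theorem~\ref{thm.lower}}\label{sec.lower}

For an exponentially stable cycle, Liouville's formula gives
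$\int_0^T\tr J\,dt<0$. Hence $\int_0^TJ_{ii}\,dt<0$ for some $i$. The
matrix $L=I-e_ie_i^\top$ satisfies (\ref{M2}), and
$\varrho(f,L)=\exp\int_0^TJ_{ii}\,dt<1$. This proves (a).

We prove (b) and (c) together. In \S\ref{sub.rot} we construct rotations
that the compressions almost fail to see. In \S\ref{sub.curve} we combine
them with (\ref{Q}) to obtain a closed curve, and in \S\ref{sub.field} we
make this curve a limit cycle.

\subsection{The hidden rotations}\label{sub.rot}

In case (b), let $\mathcal P$ be the set of orthogonal projectors of ranks
$2,\dots,n-1$, and let $\mathfrak a$ be the space of skew-symmetric
matrices. In case (c), let $\mathcal P$ be the set of all projectors of
these ranks with norm at most $R$, and let $\mathfrak a=\R^{n\times n}$. In
both cases $\mathcal P$ is compact and contains $P_L$ for every $L$ under
consideration.

A \emph{word} is a finite sequence of matrices $X_1,\dots,X_m$, called its
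letters. It defines a function on projectors,
\[
\mathcal W(P)=e^{PX_mP}\cdots e^{PX_1P}.
\]

\begin{lem}\label{lem.rot}
For every $O\in SO(n)$ and $\delta>0$ there is a word with letters in
$\mathfrak a$ such that $\mathcal W(I)=O$ and $|\mathcal W(P)-I|<\delta$
for all $P\in\mathcal P$.
\end{lem}

\begin{proof}
We work in the Banach algebra of continuous matrix functions on
$\mathcal P\cup\{I\}$. Let $\mathcal G$ be the closure of the set of
functions defined by words with letters in $\mathfrak a$. It is closed
under multiplication. Let $\mathfrak g$ consist of those $Y$ for which
$e^{sY}\in\mathcal G$ for all real $s$. By the formulas
\[
e^{Y+Z}=\lim_{m\to\infty}(e^{Y/m}e^{Z/m})^m,\qquad
e^{[Y,Z]}=\lim_{m\to\infty}(e^{Y/m}e^{Z/m}e^{-Y/m}e^{-Z/m})^{m^2},
\]
$\mathfrak g$ is a Lie algebra. For $X\in\mathfrak a$ it contains the
function $\hat X(P)=PXP$.

Write $O=e^\Omega$ with $\Omega$ skew-symmetric. We claim that
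$\mathfrak g$ contains the function $Y_0$ that equals $\Omega$ at $I$ and
vanishes on $\mathcal P$. Put $E_{ij}=e_ie_j^\top$ and
$\Omega_{ij}=E_{ij}-E_{ji}$. For any matrix $Y$,
\begin{equation}\label{sums}
\sum_{i,j}E_{ij}YE_{ji}=(\tr Y)I,\qquad
\sum_{i<j}\Omega_{ij}Y\Omega_{ij}=Y^\top-(\tr Y)I.
\end{equation}
Let $P$ have rank $l$, and let $Y=PYP$.

In case (b), suppose that $Y$ is skew-symmetric. By (\ref{sums}),
$\sum\hat\Omega_{ij}^2=(1-l)P$ and
$\sum\hat\Omega_{ij}Y\hat\Omega_{ij}=-Y$. Therefore
\[
\mathcal CY:=\sum_{i<j}[\hat\Omega_{ij},[\hat\Omega_{ij},Y]]=(4-2l)Y.
\]
The element $\prod_{j=0}^{n-1}(\mathcal C-4+2j)\,\hat\Omega$ of
$\mathfrak g$ is thus $(-2)^nn!\,Y_0$.

In case (c), (\ref{sums}) gives $\sum\hat E_{ij}\hat E_{ji}=lP$ and
\[
\mathcal CY:=\sum_{i,j}[\hat E_{ij},[\hat E_{ji},Y]]=2lY-2(\tr Y)P.
\]
This operator annihilates $P$ and multiplies traceless $Y$ by $2l$. Hence
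$\prod_{j=0}^{n-1}(\mathcal C-2j)\,\hat\Omega=2^nn!\,Y_0$, and the claim
holds in both cases.

Choose a word $\mathcal W$ that is uniformly close to $e^{Y_0}$. Append the
letter $\log(O\,\mathcal W(I)^{-1})$, which is small and belongs to
$\mathfrak a$.
\end{proof}

\subsection{The closed curve}\label{sub.curve}

Start with the word
\[
q_1E_{11}/m,\ \dots,\ q_nE_{nn}/m,\qquad\text{repeated $m$ times.}
\]
We call its letters \emph{stretches}. As $m\to\infty$, its function tends
to $e^{PQP}$ uniformly on $\mathcal P$. By (\ref{PQP}), the limit has the
eigenvalue $\exp(1)$. The spectral radius is uniformly continuous on
bounded sets of matrices, so we can fix $m\ge2$ such that
\begin{equation}\label{big}
\text{$\mathcal W(P)$ has spectral radius greater than $2$ for all }
P\in\mathcal P.
\end{equation}

To the $i$th stretch of the $j$th repetition assign the direction
$(-1)^je_i$. Before each stretch, insert a word from Lemma~\ref{lem.rot}
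whose rotation takes the preceding direction to the assigned one. The
initial direction is $e_1$. After the last stretch, insert a word that
returns the direction to $e_1$. There are finitely many insertions, so
(\ref{big}) still holds if $\delta$ is small.

Fix a smooth function $\phi$ with compact support in $(0,1)$ and integral
$1$. If $X_1,X_2,\dots$ are the letters of the resulting word, put
$J_0(t)=\phi(t-j+1)X_j$ on $[j-1,j]$. Let $y$ solve $\dot y=J_0y$ with
$y(0)=e_1$. During each stretch, $y$ is a positive multiple of the assigned
direction. The stretch multiplies $|y|$ by $e^{q_i/m}$ and is the identity
on $y^\perp$. Each inserted word, taken as a whole, is a rotation. Since
$\sum q_i=0$, the matrix $\mathcal W(I)$ fixes $e_1$ and maps $e_1^\perp$
isometrically onto itself.

Next, insert pauses with $J_0=0$ after the stretches. They do not change
$\mathcal W$. They add to $\int y\,dt$ an arbitrary nonnegative combination
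of the vectors $\pm e_1,\dots,\pm e_n$, so we can choose their lengths to
make this integral zero. Let $T$ be the total time, and extend $J_0$
periodically. Then $u_0(t)=\int_0^ty$ is a smooth $T$-periodic curve with
\[
\dot u_0\ne0,\qquad \ddot u_0=J_0\dot u_0.
\]
The monodromy matrix of $\dot\xi=PJ_0P\xi$ is $\mathcal W(P)$, and it is
the identity on $\ker P$. By (\ref{big}), the equation $\dot\xi=PJ_0\xi$ on
the range of $P$ has a multiplier of modulus greater than $2$ for every
$P\in\mathcal P$. By compactness, the same is true for all periodic matrix
functions uniformly close to $J_0$.

\subsection{The vector field}\label{sub.field}

Let $v_0=y/|y|$ and, for small $\kappa>0$, put
\[
J_1=J_0-\kappa(I-v_0v_0^\top).
\]
We still have $\ddot u_0=J_1\dot u_0$. On the quotient of $\R^n$ by the
line through $v_0(t)$, the new term acts as $-\kappa I$. Hence the $n-1$
nontrivial multipliers of $J_1$ have modulus $e^{-\kappa T}$. In case (b),
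$J_0(t)$ is at each time either skew-symmetric or a multiple of
$v_0v_0^\top$. In this case
\[
z^\top J_1(t)z=-\kappa|z|^2\qquad\text{for all }z\perp v_0(t).
\]

Since $n\ge3$, smooth embeddings of a circle are $C^2$-dense among its
smooth maps to $\R^n$ \cite[Ch.~2]{Hirsch}. Choose an embedding $u$ close
to $u_0$ in $C^2$ and put
\[
J=J_1+(\ddot u-J_1\dot u)\,\dot u^\top/|\dot u|^2 .
\]
Then $J\dot u=\ddot u$, and $J$ is uniformly close to $J_1$.
Lemma~\ref{lem.realize}(a) gives a field $f$ with the periodic solution $u$
and with $Df(u)=J$. If $u$ is close enough to $u_0$, the cycle is
exponentially stable, $\varrho(f,L)>2$ whenever $P_L\in\mathcal P$, and
$\mu_1<0$ in case (b). Lemma~\ref{lem.limit} now yields (b) and (c).

Under a $C^1$-small perturbation of $f$, the cycle, its period, and the
Jacobian along it change little. Since $\mathcal P$ is compact, the above
inequalities persist. Finally, polynomial fields are $C^1$-dense on a ball.
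\qed

\section{The proof of Theorem~\ref{thm.one}}\label{sec.one}

By Lemma~\ref{lem.realize}(b), we may add to $J$ any $C^r$-small periodic
$E$ with $E\dot u=0$. We make finitely many such changes, each as small as
we wish, and keep the same notation after each. In \S\ref{sub.coord} we
choose a family of projectors $L_k$ whose conditional equations have a
turning point. In \S\ref{sub.res} we solve these equations near that point.
In \S\ref{sub.alg} we prove an algebraic lemma, and in \S\ref{sub.end} we
use it to place the multipliers.

Throughout, $l=n-1\ge2$ and $\nu=r+1$. Constants denoted by $C$ do not
depend on the parameter $k\ge1$.

\subsection{The coordinates}\label{sub.coord}

A closed curve is not straight, so we may choose the origin of time to make
$\dot u(0)$ and $\ddot u(0)$ independent. On the affine space of matrices
$X$ with $X\dot u(0)=\ddot u(0)$, consider the polynomial
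$\det(\dot u(0),X\dot u(0),\dots,X^{n-1}\dot u(0))$. It is nonzero at the
shift operator of any basis that begins with $\dot u(0),\ddot u(0)$, and
hence on a dense set. After adding $E_0(I-vv^\top)$ to $J$, with a small
constant $E_0$ such that $E_0\dot u(0)=0$, we may therefore assume that
$\dot u(0)$ is a cyclic vector of $J(0)$.

The matrix $J(0)^\top$ has an invariant subspace $V$ with
$1\le\dim V\le n-2$: a line if $n=3$, and a line or a plane if $n\ge4$. The
proper subspace $V^\perp$ is invariant under $J(0)$, so it does not contain
$\dot u(0)$. Choose unit vectors $c$ and $p$ with
\[
c\in V,\quad c^\top\dot u(0)\ne0,\qquad
p\perp V,\quad p\perp\dot J(0)^\top c,\qquad
\int_0^Tc^\top Jp\,dt\le0.
\]
The last condition is met by the choice of the sign of $p$. Take
orthonormal coordinates in which $c=e_n$, identify $c^\perp$ with $\R^l$,
and write
\[
J=\begin{pmatrix}A&*\\ h^\top&*\end{pmatrix},\qquad w=h^\top p .
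\]
The matrix $L_k=(c-kp)c^\top$ is a projector of rank one with kernel
$\R^l$, and $P_{L_k}=I-L_k$. Its conditional equation is
\begin{equation}\label{condk}
\dot\xi=(A+k\,p\,h^\top)\xi,\qquad\xi\in\R^l.
\end{equation}

Fix a short closed interval $\mathcal I$ around $0$ on which
$c^\top\dot u\ne0$. A change of $A$ and $h$ supported in $\mathcal I$ can be
completed, by a change of the last column of $J$, to a matrix $E$ of
comparable $C^r$ norm with $E\dot u=0$. The last column does not enter
(\ref{condk}). Thus \emph{we may perturb $A$ and $h$ freely on
$\mathcal I$}. All perturbations are extended periodically.

The vectors $h(0)$ and $A(0)^\top h(0)$ differ by multiples of $c$ from
$J(0)^\top c$ and $J(0)^\top h(0)$, respectively. So both lie in $V$, and
the choice of $p$ gives
\[
w(0)=\dot w(0)=h(0)^\top A(0)p=0.
\]
Let $\chi$ be a cutoff function supported in $\mathcal I$ and equal to $1$
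near $0$, and let $\delta>0$ be small. If $h(0)=0$, add $\delta\chi b$ to
$h$, where $b\in\R^l$ is a unit vector with $b\perp p$ and
$b^\top A(0)p\le0$. In either case, then subtract $\delta\chi\,h(0)p^\top$
from $A$. These changes leave $w$ as it was, and now
$\gamma_0=-h(0)^\top A(0)p$ is positive and $O(\delta)$. Finally, add
$(\gamma_0/\nu)\phi_0\,p$ to $h$, where $\phi_0$ is a fixed smooth function
supported in $\mathcal I$ with $\phi_0(0)=0$, $\dot\phi_0(0)=1$, and
$\int\phi_0<0$. We arrive at
\begin{equation}\label{turning}
w(0)=0,\quad \dot w(0)>0,\quad -h(0)^\top A(0)p=\nu\dot w(0),\quad
\int_0^Tw\,dt<0 .
\end{equation}

By the last inequality, the product of the multipliers of (\ref{condk})
tends to zero as $k\to\infty$. It remains to make their moduli equal.

\subsection{The turning point}\label{sub.res}

Put $W(t)=\int_0^tw$. By (\ref{turning}), $W$ has a nondegenerate minimum
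at $0$. The next lemma says that, after a small change of $h$, one
direction contracts exponentially as $t$ approaches $0$ and then expands
back. All other effects are polynomial in $k$.

\begin{lem}\label{lem.res}
After a change of $h$ that is supported in $\mathcal I$, is arbitrarily
small in $C^r$, and preserves $w$, the following holds. There are a smooth
vector function $F$ supported in $\mathcal I$ and times $t_-<0<t_+$ in
$\mathcal I$, all independent of $k$, such that $W(t_-)=W(t_+)=:W_*>0$ and
the equation
\begin{equation}\label{Bk}
\dot\xi=B_k\xi,\qquad B_k=A+p\,(kh+F)^\top,
\end{equation}
has a fundamental matrix $\Xi$ satisfying, on $[t_-,t_+]$,
\begin{equation}\label{factor}
\Xi=Y\Delta,\qquad \Delta=\diag\bigl(e^{k(W-W_*)},1,\dots,1\bigr),\qquad
|Y|\,|Y^{-1}|\le Ck^{l\nu/2}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the change of $h$.}
For a polynomial $m_0(t)$ with values in $p^\perp\subset\R^l$ and with
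$m_0(0)=-h(0)$, put
\[
m_1=\dot m_0+A^\top m_0,\qquad \gamma=m_1^\top p=m_0^\top Ap,\qquad
\mathcal R=\frac w\gamma\,m_1-m_0-h .
\]
By (\ref{turning}), $\gamma(0)=\nu\dot w(0)>0$ and
$w/\gamma=t/\nu+O(t^2)$. Also $\mathcal R^\top p\equiv0$ and
$\mathcal R(0)=0$. Suppose that $\mathcal R=O(t^j)$ with $1\le j\le r$.
Adding $t^jb$ to $m_0$, where $b\perp p$, changes $\mathcal R$ by
\[
(j/\nu-1)\,t^jb+O(t^{j+1}).
\]
Since $j<\nu$, a suitable $b$ gives $\mathcal R=O(t^{j+1})$. By induction
we reach $\mathcal R=O(t^{r+1})$. Now add $\chi(t/\delta')\mathcal R(t)$ to
$h$, with small $\delta'>0$. This change is $O(\delta')$ in $C^r$ and
preserves $w$. Near $0$ we then have
\begin{equation}\label{hform}
\gamma h=w\,m_1-\gamma\,m_0 .
\end{equation}

\emph{Step 2: the choice of $F$.}
Let $\xi$ solve (\ref{Bk}), and put $q=m_0^\top\xi$ and
$m_2=\dot m_1+A^\top m_1$. Since $m_0\perp p$, we have
$\dot q=m_1^\top\xi$. By (\ref{hform}),
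\begin{equation}\label{qeq}
\ddot q=(m_2+\gamma F)^\top\xi+k(w\dot q-\gamma q)
\end{equation}
near $0$. Write $W=s^2/2$, where $s(t)$ is smooth and $\dot s>0$. Then
$w=s\dot s$ and $\dot s(0)^2=\dot w(0)$. The function $\gamma-\nu\dot s^2$
vanishes at $0$, so there is a smooth $\alpha>0$ with
$\dot\alpha/\alpha=(\gamma-\nu\dot s^2)/w$. Substitute
$q=\alpha(t)H(s(t))$, and let primes denote derivatives in $s$. Then
\[
w\dot q-\gamma q=\alpha\dot s^2(sH'-\nu H),\qquad
\ddot q=\alpha\dot s^2H''+a_1\dot q+a_0q,
\]
where the smooth functions $a_0,a_1$ depend only on $\alpha$ and $s$.
Define
\[
F=(a_1m_1+a_0m_0-m_2)/\gamma
\]
near $0$, and cut it off inside $\mathcal I$. Equation (\ref{qeq}) becomes
Hermite's equation
\begin{equation}\label{hermite}
H''=k(sH'-\nu H).
\end{equation}
Choose $t_\pm$ with $s(t_+)=-s(t_-)>0$ so small that all of the above holds
on $[t_-,t_+]$.

\emph{Step 3: the estimates.}
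Let $\eta=(I-pp^\top)\xi$. Since $\dot q=m_1^\top\eta+\gamma\,p^\top\xi$, we
have $|\xi|\le C(|\eta|+|\dot q|)$. The equation
$\dot\eta=(I-pp^\top)A\xi$ does not contain $k$. Gronwall's inequality
gives
\begin{equation}\label{gron}
|\xi(t)|\le C\bigl(|\xi(0)|+\max|\dot q|\bigr),
\end{equation}
where the maximum is taken between $0$ and $t$. By (\ref{hermite}), the
energy $\mathcal E=(H')^2+k\nu H^2$ satisfies $\mathcal E'=2ks(H')^2$.
Hence $\mathcal E(s)\le\mathcal E(0)e^{ks^2}$ for $s$ of either sign. With
(\ref{gron}), this shows that every solution obeys
\begin{equation}\label{fast}
|\xi(t)|\le Ck^{1/2}e^{kW(t)}|\xi(0)|.
\end{equation}

Because $\nu$ is a positive integer, (\ref{hermite}) has the solution
$\mathit{He}_\nu(\sqrt k\,s)$, where $\mathit{He}_\nu$ is the Hermite
polynomial of degree $\nu$. The vectors $m_0(0)$ and $m_1(0)$ are
independent, since $m_0\perp p$ and $\gamma(0)\ne0$. So the map
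$\xi(0)\mapsto(H(0),H'(0))$ is onto $\R^2$, and the solutions $\xi$ with
$H=\beta\,\mathit{He}_\nu(\sqrt k\,s)$ for some $\beta\in\R$ form a space
of dimension $l-1$. The numbers $\mathit{He}_\nu(0)$ and
$\mathit{He}_\nu'(0)$ are not both zero, so $|\beta|\le C|\xi(0)|$. By
(\ref{gron}), these solutions obey
\begin{equation}\label{slow}
|\xi(t)|\le Ck^{\nu/2}|\xi(0)|.
\end{equation}

Take solutions $\xi_1,\dots,\xi_l$ that are orthonormal at $t=0$, with
$\xi_2,\dots,\xi_l$ in this space. Put
\[
Y=(e^{-kW}\xi_1,\xi_2,\dots,\xi_l),\qquad
\Xi=(e^{-kW_*}\xi_1,\xi_2,\dots,\xi_l).
\]
By (\ref{fast}) and (\ref{slow}), $|Y|\le Ck^{\nu/2}$. By Liouville's
formula, $|\det Y(t)|=\exp\int_0^t(\tr A+F^\top p)$, which does not depend
on $k$. Cramer's rule gives $|Y^{-1}|\le Ck^{(l-1)\nu/2}$, and
(\ref{factor}) follows.
\end{proof}

\subsection{The algebraic lemma}\label{sub.alg}

Outside $[t_-,t_+]$ the function $w$ may change sign many times, and we
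have no description of the solutions there. For this reason we need a form
of single-input pole assignment whose bounds are uniform over all
invertible matrices.

\begin{lem}\label{lem.alg}
There is a constant $C_l$, depending only on $l$, with the following
property. For every invertible $M\in\R^{l\times l}$ and $0<\rho\le1/2$,
there are real matrices $G_\pm$ and a real vector $d\perp e_1$ with
\[
|G_\pm-I|\le\rho,\qquad |d|\le C_l\,\rho^{-l(l-1)},
\]
such that all eigenvalues of $MG_+(I+e_1d^\top)G_-$ have the same modulus.
\end{lem}

\begin{proof}
In this proof all constants depend only on $l$. Let
$\sigma_1\ge\dots\ge\sigma_l$ be the singular values of $M$. Then
$\pi_j=\sigma_1\cdots\sigma_j$ is the norm of the exterior power
$\Lambda^jM$. Put $X=G_-MG_+$. The matrix in the statement has the same
characteristic polynomial as $X(I+e_1d^\top)$, namely
\begin{equation}\label{charpoly}
\det(\lambda I-X)-d^\top\adj(\lambda I-X)\,Xe_1 .
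\end{equation}
Its coefficients are affine in $d$, so we can write
\begin{equation}\label{affine}
\pi_j^{-1}\tr\Lambda^j\bigl(X(I+e_1d^\top)\bigr)
=\beta_j+\sum_{i=2}^l\Theta_{ji}d_i,\qquad j=1,\dots,l-1.
\end{equation}
Here $\beta_j$ and $\Theta_{ji}$ are polynomials of degree at most $2j$ in
the entries of $G_\pm$. They are bounded by a constant for $|G_\pm|\le2$,
as one sees by taking $d=0$ and $d=e_i$. The polynomial $\det\Theta$ has
degree at most $l(l-1)$.

The coefficient of $\lambda^{l-j}$ in $\adj(\lambda I-X)$ is a monic
polynomial of degree $j-1$ in $X$. By (\ref{charpoly}) and row operations,
\begin{equation}\label{krylov}
\pi_1\cdots\pi_{l-1}\,|\det\Theta|=|\det(e_1,Xe_1,\dots,X^{l-1}e_1)|.
\end{equation}
Let $O$ be orthogonal with $Oe_1=l^{-1/2}(1,\dots,1)^\top$. By the singular
value decomposition of $M$, there are $G_\pm$ of norm at most $1$ for which
$X=O^\top\diag(2^{-i}\sigma_i)\,O$. For this pair, the right side of
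(\ref{krylov}) is a Vandermonde determinant, equal to
\[
l^{-l/2}\prod_{i<j}(2^{-i}\sigma_i-2^{-j}\sigma_j)
\ge c_1\prod_i\sigma_i^{\,l-i}=c_1\,\pi_1\cdots\pi_{l-1},\qquad c_1>0.
\]
So $|\det\Theta|\ge c_1$ at some pair with $|G_\pm|\le1$.

Let $K$ be the maximum of $|\det\Theta|$ over $|G_\pm-I|\le\rho$. By scaling
and the equivalence of norms on polynomials of bounded degree, the Taylor
coefficients of $\det\Theta$ at $(I,I)$ are at most $CK\rho^{-l(l-1)}$ in
absolute value. Therefore $c_1\le C'K\rho^{-l(l-1)}$. Take $G_\pm$ at which
$K$ is attained. By Cramer's rule, there is $d\perp e_1$ with
$|d|\le C_l\rho^{-l(l-1)}$ for which all the expressions (\ref{affine})
vanish. The polynomial (\ref{charpoly}) is then $\lambda^l$ plus a
constant, and its roots have equal moduli.
\end{proof}

\subsection{The last perturbation}\label{sub.end}

Replace $h$ by $h+F/k$. This change is $O(1/k)$ in $C^r$ and turns
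(\ref{condk}) into (\ref{Bk}). Continue $\Xi$ to all $t$ as a fundamental
matrix of (\ref{Bk}), and put $M_k=\Xi(t_-)^{-1}\Xi(t_-+T)$. By
(\ref{turning}),
\begin{equation}\label{det}
\det M_k=\exp\int_0^T(kw+\tr A+F^\top p)\,dt\to0\qquad(k\to\infty).
\end{equation}
Let $a=r+1+l\nu/2$. Apply Lemma~\ref{lem.alg} to $M_k$ with
$\rho=k^{-a-1}$, and put $S_\pm=\log G_\pm$. Then
\begin{equation}\label{sizes}
|S_\pm|\le2k^{-a-1},\qquad |d|\le C_l\,k^{(a+1)l(l-1)}.
\end{equation}

Fix smooth functions $\phi$ and $\psi$ with integral $1$. The first has
compact support in $(0,1)$, and the second is supported in the part of
$(t_-,t_+)$ where $W\le W_*/2$. On $[t_-,t_-+T]$ define
\[
\Gamma(t)=k\phi\bigl(k(t-t_-)\bigr)S_-+\psi(t)\,e_1d^\top
+k\phi\bigl(k(t_+-t)\bigr)S_+,\qquad A_k=\Xi\,\Gamma\,\Xi^{-1}.
\]
For large $k$, the three terms of $\Gamma$ have disjoint supports, which
lie in $(t_-,t_+)$ in the order written. We add $A_k$ to $A$.

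We first check that this change is small. For a constant matrix $S$, the
function $Z=\Xi S\Xi^{-1}$ satisfies $\dot Z=[B_k,Z]$. Since
$\|B_k\|_{C^r}\le Ck$, repeated differentiation and (\ref{factor}) give
\[
|Z^{(j)}(t)|\le Ck^j|Z(t)|
\le Ck^{j+l\nu/2}\,|\Delta(t)S\Delta(t)^{-1}|,\qquad 0\le j\le r,
\]
on $[t_-,t_+]$. On the supports of the first and third terms of $\Gamma$ we
have $|k(W-W_*)|\le C$, so $\Delta$ and $\Delta^{-1}$ are bounded there.
Since $d\perp e_1$, on the support of $\psi$ we have
\[
|\Delta\,e_1d^\top\Delta^{-1}|=e^{k(W-W_*)}|d|\le e^{-kW_*/2}|d| .
\]
By the Leibniz rule and (\ref{sizes}),
\[
\|A_k\|_{C^r}\le Ck^a\bigl(|S_-|+|S_+|+e^{-kW_*/2}|d|\bigr)\to0
\qquad(k\to\infty).
\]

It remains to compute the multipliers. The conditional equation for $L_k$
is now $\dot\xi=(B_k+A_k)\xi$. On $[t_-,t_-+T]$, the substitution
$\xi=\Xi\zeta$ turns it into $\dot\zeta=\Gamma\zeta$. Because
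$(e_1d^\top)^2=0$, the monodromy matrix is similar to
\[
M_k\,G_+(I+e_1d^\top)\,G_- .
\]
By Lemma~\ref{lem.alg}, all its eigenvalues have modulus
$|\det M_k\det G_+\det G_-|^{1/l}$, and this tends to zero by (\ref{det}).
For large $k$, Lemma~\ref{lem.realize}(b) therefore provides a field
$\tilde f$, equal to $f$ on the orbit, with
$\|\tilde f-f\|_{C^r}<\varepsilon$ and
$\varrho(\tilde f,L_k)<\varepsilon$. \qed

\end{document}
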